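# The Secant method for noisy and rapidly oscillating scalar equations: the exceptional role of the arcsine law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Secant method for two perturbations of a real $C^2$ function $G$ with $0<\sup G'<2\inf G'$. First, the values of $G$ carry independent errors whose common law has support $[-1,1]$ and a Hölder distribution function. The iterates then converge almost surely, except for the arcsine law, for which they are almost surely unbounded. Second, we consider $G(x)+\varphi(e^{kx})$, where $\varphi$ is analytic and periodic with range $[-1,1]$. We measure the set of starting pairs whose iterates converge to a zero without leaving a fixed compact interval of $(0,\infty)$ that contains $\{|G|\le1\}$ in its interior. As $k\to\infty$, its area has exact order $1/k$ if the values of $\varphi$ are arcsine distributed, as they are for the sine. Otherwise the area is bounded away from zero.

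*2020 Mathematics Subject Classification.* 65H05, 60J05, 31A15, 37N30.

*Key words and phrases.* Secant method, random errors, logarithmic potential, arcsine law, standard pair.

## 1. Introduction

Our subject is the solution of a scalar equation $F(x)=0$ by the Secant method (**SM**)

$$x_{n+1}=x_n-\frac{x_n-x_{n-1}}{f_n-f_{n-1}}\,f_n\qquad(n\ge0,\ x_{-1}\ne x_0),\tag{1.1}$$

where $f_n$ is the value obtained for $F$ at $x_n$.

Potra [10], Argyros and Hilout [3] and many others have given semilocal convergence conditions for the (**SM**) in terms of Lipschitz constants. Argyros, Cho and Khattri [2] combine Lipschitz and center-Lipschitz constants. They illustrate the gain [2, Example 3.2] with

$$F(x)=c_0x+c_1+c_2\sin e^{c_3x},\qquad c_3\text{ large},\tag{1.2}$$

started at $x_0=0$. Suppose that the zeros of (1.2) lie on the positive axis, where the oscillation is fast. *From what proportion of all starting pairs does the method succeed?* The conditions of [2] cover an exponentially small proportion (Remark 3.5). We show that the true proportion has order $1/c_3$, and that this decay comes from a special property of the sine.

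We use the following conditions:

- $(H_1)$ $G\in C^2(\mathbb R)$ and $0<m\le G'\le M<2m$. We write $Z=\{x:|G(x)|\le1\}$.
- $(H_2)$ $\mu$ is a probability measure with support $[-1,1]$, and there are $C$ and $\beta\in(0,1]$ such that $\mu([y-r,y+r])\le Cr^\beta$ for all $y$ and all $r>0$.
- $(H_3)$ $\varphi$ is real analytic and $2\pi$-periodic with range $[-1,1]$, and $\mu$ is the law of $\varphi(\theta)$ for uniform $\theta$. The compact interval $\mathcal D\subset(0,\infty)$ contains $Z$ in its interior.

The behavior of the (**SM**) is governed by

$$U(y)=\int\log|y-\xi|\,d\mu(\xi),\qquad I=\int U\,d\mu,\qquad \lambda(x)=U(-G(x))-I.$$

In Section 2 we assume $(H_1)$ and $(H_2)$ and add independent errors of law $\mu$ to the values of $G$. Near a point $x$, the logarithm of a short step then performs a random walk with drift $\lambda(x)$. This drift is negative somewhere unless $\mu$ is the arcsine law $d\xi/(\pi\sqrt{1-\xi^2})$. We prove that the iterates are almost surely unbounded for that law. For every other law they converge almost surely to a point where $\lambda\le0$.

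In Section 3 we assume $(H_1)$ and $(H_3)$ and treat the exact, deterministic iteration for $G(x)+\varphi(e^{kx})$. A starting pair counts as successful if its iterates stay in $\mathcal D$ and converge to a zero. The successful pairs have area of exact order $1/k$ in the arcsine case, and area bounded below in every other case.

Basins of the (**SM**) for a fixed polynomial were studied by Bedford and Frigge [4], Garijo and Jarque [8], and Gardini, Garijo and Jarque [7]. Worst-case rounding errors were analyzed by Woźniakowski [13]. The closest probabilistic result we know is that of Lai and Robbins [9]: a root-finding rule based on least squares can converge to a wrong point with positive probability. The constancy of the arcsine potential is classical [11], and Altschuler and Parrilo [1] use it for random step sizes in gradient descent. In Section 3 we adapt Dolgopyat's method of standard pairs [6]; see also [5]. We know of no earlier form of either of our theorems.

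## 2. Convergence analysis of the (SM) with random errors

Assume $(H_1)$ and $(H_2)$. Let $f_n=G(x_n)+\xi_n$ in (1.1), where the $\xi_n$ are independent with law $\mu$. The martingale theorems used below can be found in [12].

A *state* is a triple $s=(p,x,\xi)$ with $p\ne x$ and $|\xi|\le1$. It represents $s_n=(x_{n-1},x_n,\xi_{n-1})$. Put

$$q=G(p)+\xi,\qquad d=x-p,\qquad H=-\log|d|.$$

A new error $\xi^+$ produces the state $s^+=(x,x^+,\xi^+)$, where

$$f=G(x)+\xi^+,\qquad x^+=x-d\,\frac{f}{f-q},\qquad \Delta:=H^+-H=\log|f-q|-\log|f|.\tag{2.1}$$

A superscript $+$ always denotes the value after one step, and $E_s$ denotes expectation over $\xi^+$. A step is *regular* if $f\notin\{0,q\}$. Almost surely all steps are regular.

We say that $s$ lies in a compact interval $K$ if $p,x\in K$. The estimates below are uniform over such states, and $c,C$ denote positive constants that may change. By $(H_2)$, $U$ is continuous and $P(|\Delta|>t)\le Ce^{-\beta t}$. Hence, with $\gamma=\beta/2$,

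$$E_se^{\gamma|\Delta|}\le C.\tag{2.2}$$

A bounded Lipschitz function $\chi$ satisfies $|\chi(x^+)-\chi(x)|\le C|d^+|^{\gamma/2}$, so

$$E_s\big[|\chi(x^+)-\chi(x)|\,e^{\gamma|\Delta|/2}\big]\le C|d|^{\gamma/2}.\tag{2.3}$$

The increment $X=\Delta+U(\xi^+)-U(\xi)$ of $H+U(\xi)$ has mean

$$E_sX=-\lambda(x)+U\big(\xi+G(p)-G(x)\big)-U(\xi).\tag{2.4}$$

**Lemma 2.1.** *If $\mu$ is the arcsine law, then $\lambda\ge0$, $\lambda=0$ on $Z$, and $E_s\Delta=-\lambda(x)+O(|d|^{1/2})$. Otherwise $\lambda<0$ on a nonempty open subset of $Z$.*

*Proof.* We use two classical facts [11, Chapter I]. The arcsine law $\mu_0$ is the unique maximizer of $I$ among probability measures on $[-1,1]$. Its potential is $-\log2$ on $[-1,1]$ and $\log\frac{|y|+\sqrt{y^2-1}}2$ elsewhere. With (2.4), this gives the first assertion.

If $\mu\ne\mu_0$, Fubini's theorem gives $\int U\,d\mu_0=-\log2>I$. So the continuous function $U-I$ is not identically zero on the support of $\mu$. Its $\mu$-mean is zero, and therefore it is negative on a subinterval of $[-1,1]$. □

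For a constant $\kappa>0$ chosen below, define

$$\Gamma_\nu=e^{-\nu(H+U(\xi))},\qquad \Psi_\nu=(1+\kappa|q|)\,\Gamma_\nu.$$

Both are comparable to $|d|^\nu$ when $p\in K$.

**Lemma 2.2.** *The following hold for states in $K$.*

(a) *Given $\eta>0$, for each sufficiently small $\nu>0$ there are $c,H_0>0$ such that*

$$E_s\Gamma_\nu^+\le(1-c)\Gamma_\nu,\qquad E_s\Gamma_{-\nu}^+\ge(1+c)\Gamma_{-\nu}\qquad\text{if }H\ge H_0,\ \lambda(x)\le-\eta.$$

(b) *Given $0<\nu\le\gamma/4$, there are $\kappa,\eta,c,H_0>0$ such that, for either sign,*

$$E_s\Psi_{\pm\nu}^+\ge(1+c)\Psi_{\pm\nu}\qquad\text{if }H\ge H_0,\ \pm\lambda(x)\ge-\eta.$$

*Proof.* (a) By (2.2), $E_se^{\mp\nu X}=1\mp\nu E_sX+O(\nu^2)$. By (2.4), $E_sX\ge\eta/2$ when $H$ is large.

(b) We have $E_s\Psi^+_{\pm\nu}=(A+\kappa B)\Gamma_{\pm\nu}$, where

$$A=E_se^{\mp\nu X},\qquad B=E_s\big[|f|e^{\mp\nu X}\big].$$

The last expression in (2.1) defines $\Delta$, and so $X$, also for $p=x$. By uniform integrability, $A$ and $B$ are continuous on $K^2\times[-1,1]$. In particular $B\ge B_0>0$.

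Consider the compact set where $p=x$ and $\pm\lambda(x)\ge0$. There Jensen's inequality and (2.4) give $A\ge1$. If $q\ne0$, then $X\to-\infty$ as $\xi^+\to\xi$. So $X$ is not almost surely constant, and $A>1$.

It follows that $A+\kappa B>1+\kappa|q|$ on this set when $\kappa$ is small. Indeed, this is clear for $|q|\le B_0/2$, while $A-1$ has a positive lower bound for $|q|\ge B_0/2$. By compactness the inequality holds with a factor $1+c$ on a neighborhood of the set. □

Next we show that suitable errors can steer the iteration.

**Lemma 2.3.** *Let $S$ be a compact set of states. Let $O$ be one of the sets*

$$\{s:|x-z|<\tau,\ |d|<\tau\}\quad(z\in\operatorname{int}Z,\ \tau>0),\qquad\{s:|x|>R\}\quad(R>0).$$

*There are $N$ and $r>0$ such that every $s\in S$ has a list of at most $N$ errors in $(-1,1)$ with the following property. From any state within $r$ of $s$, any errors within $r$ of those listed lead to $O$ by regular steps, with $|d|\ge r$ throughout.*

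*Proof.* Regular steps depend continuously on the state and the error. By compactness, it suffices to lead a single state to $O$ by regular steps.

Fix $z\in\operatorname{int}Z$ and use the constant error $-G(z)$. After an arbitrarily small change of $z$, the first step is regular. The later steps are exact secant steps for $G-G(z)$. They are regular unless $x=z$, and they satisfy

$$|x^+-z|\le(M/m-1)|x-z|.$$

So we reach a state with $q\ne0$ and $x$ as close to $z$ as we wish.

Since $|G(x)|<1$, we may now give $f$ any small nonzero value, and $x^+\to x$ as $f\to0$. This reaches the first target. At the following step we may take the new function value arbitrarily close to $f$ but different from it. This reaches the second target. □

Since $\mu$ has full support, the random iteration reaches $O$ from $S$ within $N$ steps with probability bounded below.

**Theorem 2.4.** *Assume $(H_1)$ and $(H_2)$, and let $x_{-1}\ne x_0$ be arbitrary.*

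(a) *If $\mu$ is not the arcsine law, then almost surely $x_n$ converges to a limit $x_\infty$, and*

$$\lim_{n\to\infty}\frac1n\log|x_{n+1}-x_n|=\lambda(x_\infty)\le0.\tag{2.5}$$

*Every open interval that meets $\{x\in\operatorname{int}Z:\lambda(x)<0\}$ contains $x_\infty$ with positive probability.*

(b) *If $\mu$ is the arcsine law, then $\{x_n\}$ is almost surely unbounded.*

*Proof.* **Step 1: the state lies infinitely often in a fixed compact interval $K_0$.** We may assume $G(0)=0$. The slope $(f-q)/d$ lies within $2/|d|$ of $[m,M]$, and the secant step can be taken from either $p$ or $x$. As $M<2m$, there are $R_1$, $C_1$ and $\kappa_1<1$ such that

$$|x^+|\le\kappa_1\min(|p|,|x|)+C_1\qquad\text{if }|d|\ge R_1.$$

Choose $R_2$ with $(1-\kappa_1)R_2\ge C_1+R_1$ and $mR_2-1\ge2(MR_1+2)$. Suppose that $|x|\ge R_2$. If $|d|<R_1$, then $|d^+|\ge2|d|$. If $|d|\ge R_1$, then $|x^+|\le|x|-R_1$, and so $|d^+|\ge R_1$ as well. Hence $|x_n|<R_2$ infinitely often.

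For such $n$, either $|x_n-x_{n-1}|<R_1$ or $|x_{n+1}|<R_2$. So we can take $K_0=[-R_1-R_2,R_1+R_2]$, which contains $Z$. Let $K$ be its closed $1$-neighborhood.

**Step 2: a run of short steps has small total length.** Apply Lemma 2.2(b) with $\nu=\gamma/4$ to obtain $\eta$. Then apply Lemma 2.2(a) with $\eta/2$ and an exponent $\nu'\le\nu$. Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$ which, on $K$, equals $1$ where $\lambda\le-\eta$ and $0$ where $\lambda\ge-\eta/2$. Put

$$V=\chi(x)\Gamma_{\nu'}-(1-\chi(x))\Psi_\nu.$$

Lemma 2.2 and (2.3) give $E_sV^+\le V-c|d|^\nu$ for states in $K$ with $H$ large.

Start in $K_0$ with $|d|\le\tau$, where $\tau$ is small. Let $T$ be the first time at which $|d|>\tau$ or $x\notin K$, and let $\Sigma_n=E\sum_{j<T\wedge n}|d_j|^\nu$. Then

$$c\,\Sigma_n\le C\tau^{\nu'}+C\,E|d_{T\wedge n}|^\nu.$$

For $A>1$, distinguish whether or not the last step is more than $A$ times as long as its predecessor. By (2.2),

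$$E|d_{T\wedge n}|^\nu\le(A\tau)^\nu+CA^{\nu-\gamma}\Sigma_n.$$

A large fixed $A$ therefore gives

$$E\sum_{j\le T}|d_j|^\nu\le C\tau^{\nu'}.\tag{2.6}$$

Fix $\tau$ so that the right side is at most $1/2$. With probability at least $1/2$ we then have $\sum_{j\le T}|d_j|<1$. On this event, either $T=\infty$ and the iterates converge, or $s_T$ belongs to the compact set $S$ of states in $K$ with $|d|\ge\tau$.

**Step 3: proof of (a).** By Lemma 2.1 there are points $z\in\operatorname{int}Z$ with $\lambda(z)<0$. Take any such point and a small closed interval $J\subset Z$ centered at it, on which $\lambda<0$. Apply Lemma 2.2(a) on $J$, with a new exponent $\nu$. Let $T'$ be the first time at which $x\notin J$ or $H<H_0$. Summing a geometric series gives

$$E\sum_{j\le T'}|d_j|^\nu\le C|d_0|^\nu.$$

So if $|x_0-z|$ and $|d_0|$ are small, then with probability at least $1/2$ we have $T'=\infty$ and the iterates converge in $J$.

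By Lemma 2.3, convergence in $J$ has positive probability from every state, uniformly on $S$. By Step 2, the probability of convergence is bounded below over all states in $K_0$. Step 1 and Lévy's zero-one law now show that it equals $1$.

Along a convergent path, the conditional variances of the increments $X$ are bounded, and their conditional means tend to $-\lambda(x_\infty)$ by (2.4). The strong law for martingales gives $H_n/n\to-\lambda(x_\infty)$. Since $H_n\to\infty$, we obtain (2.5).

**Step 4: proof of (b).** Return to the setting of Step 2. By Lemmas 2.1 and 2.2(b), $H-\Psi_\nu$ stopped at $T$ is a supermartingale, provided $\tau$ was chosen small enough. Its negative part is bounded in $L^1$ by (2.6), so it has a finite limit. This excludes $d_n\to0$ on $\{T=\infty\}$.

Thus $S$ is reached with probability at least $1/2$ from every state in $K_0$. By Lemma 2.3, the probability of leaving $[-R,R]$ is bounded below over these states. Step 1 and Lévy's law show that it equals $1$ for each $R$. □

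## 3. Convergence analysis of the (SM) with a rapidly oscillating term

Assume $(H_1)$ and $(H_3)$. We now apply (1.1) with the exact values of

$$F_k(x)=G(x)+\varphi(e^{kx}).$$

An iteration that hits a zero stops and counts as convergent.

The functions $\varphi$ and $\varphi'$ are nonconstant, periodic and analytic. So they have finitely many intervals of monotonicity per period. Also, for some $\beta\in(0,1]$, the sets $\{|\varphi-y|\le r\}$ and $\{|\varphi'|\le r\}$ have measure $O(r^\beta)$ per period, uniformly in $y$. In particular $(H_2)$ holds. Put $\alpha=\beta/100$.

Fix $0<a<b$ with $\mathcal D\subset(a,b)$, and let $K=[a,b]$. Throughout, $k$ is large and constants are independent of $k$. For a state in $K$ define

$$\omega(x)=ke^{kx},\qquad w=|d|\,\omega(x),\qquad W=\min(w,e^{ka/2}).$$

Thus $w$ compares the last step with the local wavelength. A *cell* is an interval parametrized by $x(\theta)=k^{-1}\log(2\pi j+\theta)$, $0\le\theta\le2\pi$, where $j$ is a positive integer.

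**Definition 3.1.** A *piece* consists of a $C^2$ family of states $s(\theta)$ in $K$, $0\le\theta\le2\pi$, and a positive $C^1$ probability density $\rho(\theta)$, such that:

- $(\mathcal A_1)$ $x(\theta)$ parametrizes a cell as above, and $q(\theta)=F_k(p(\theta))$;
- $(\mathcal A_2)$ $|q'|$, $|q''|$, $|d'/d(0)|$, $|d''/d(0)|$ and $|\rho'/\rho|$ are at most $W^{-1/2}$;
- $(\mathcal A_3)$ $|q(0)|\ge W^{-1/50}$.

Here $W$, like every function of a state that we attach to a piece, is evaluated at the *base state* $s(0)$.

Let $y(\theta)$ be the next secant iterate from $s(\theta)$. Let $\hat s(\theta)$ be the state obtained by applying (2.1) to the base state with the error $\varphi(\theta)$. For uniform $\theta$, this is exactly the random step of Section 2.

**Lemma 3.2.** *There is $W_0$ such that, for every piece with $W\ge W_0$, the interval $[0,2\pi]$ splits into finitely many intervals of three kinds:*

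- lost *intervals, of total probability at most $CW^{-\alpha}$;*
- escaping *intervals, on which $y\notin K$;*
- continuing *intervals, each mapped by $y$ diffeomorphically onto a cell. The new states, with the conditional density of the new phase, form a piece with $W^+\ge W^{1/2}$.*

*Off the lost intervals, $|y(\theta)-x(0)|\le2|\hat d(\theta)|$. On a continuing interval, the values $H^+,\xi^+,q^+$ of the new piece are within $W^{-1/4}$ of those of $\hat s(\theta)$. If $|d(0)|\le e^{-ka/3}$, then also $\omega(x^+)/\omega(x)\to1$ uniformly as $k\to\infty$.*

*Proof.* Put $t=W^{-1/100}$ and $d_*=|d(0)|$. On the piece,

$$|x'|,\,|x''|\le d_*/W,\qquad |q|\ge t^2/2,\qquad d/d(0)=1+O(W^{-1/2}).$$

Let $\hat f=G(x(0))+\varphi(\theta)$. Call $\theta$ *good* if $|\hat f|$, $|\hat f-q(0)|$ and $|\varphi'|$ are all at least $t$. The good set has a bounded number of components. Its complement has measure $O(t^\beta)=O(W^{-\alpha})$, and we declare it lost.

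The true value $f=G(x(\theta))+\varphi(\theta)$ differs from $\hat f$ by $O(1/W)$ in $C^2$. The ratio $v=f/(f-q)$ has derivative $(fq'-qf')/(f-q)^2$. So, on the good set,

$$ct\le|v|\le Ct^{-1},\qquad ct^3\le|v'|\le Ct^{-2},\qquad|v''|\le Ct^{-3}.$$

Since $y=x-d\cdot v$, we obtain

$$|y'|\ge ct^3d_*,\qquad|y''|\le Ct^{-3}d_*,\qquad y-x(0)=\hat d\cdot\big(1+O(W^{-1/2}/t)\big).\tag{3.1}$$

Suppose that $\theta$ is good and $y(\theta)\in K$. If $d_*\le e^{-ka/3}$, then $k|y-x(0)|\le Ckd_*/t\to0$, so $\omega(y)/\omega(x(0))\to1$. Otherwise $W=e^{ka/2}$ and $\omega(y)d_*\ge W$. In both cases

$$\omega(y)d_*\ge W/2,\qquad ctW\le W^+\le CW/t.\tag{3.2}$$

On each good component $y$ is monotone. The part mapped outside $K$ is escaping. The rest consists of preimages of whole cells, which are continuing, and at most two preimages of partial cells, which we declare lost. By (3.1) and (3.2), each of these preimages has length at most $Ct^{-3}/W$. This proves the bound on the lost probability.

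On a continuing interval write $\theta=h(\theta^+)$, so that $Y=y\circ h$ is the parametrization of the new cell. Then $Y'=1/\omega(Y)$ and $|Y''/Y'|\le e^{-ka}$. Hence

$$|h'|\le Ct^{-3}/W,\qquad\left|\frac{h''}{h'}\right|=\left|\frac{Y''}{Y'}-h'\,\frac{y''}{y'}\right|\le Ct^{-9}/W.$$

The new data are

$$q^+=f\circ h,\qquad d^+=Y-x\circ h,\qquad\rho^+=\text{const}\cdot(\rho\circ h)\,|h'|,$$

and $|d^+|\ge ctd_*$. All five quantities in $(\mathcal A_2)$ are therefore at most $Ct^{-9}/W$, which is less than $(W^+)^{-1/2}$ for large $W_0$. By (3.2) we also have $|q^+|\ge t/2\ge(W^+)^{-1/50}$ and $W^+\ge W^{1/2}$.

Finally, $|\theta-h(0)|\le Ct^{-3}/W$ on the interval. So $H^+,\xi^+,q^+$ differ from the values at $\hat s(\theta)$ by $O(W^{-1/2}/t)$. □

Take $x_{-1}\in\mathcal D$ with $|F_k(x_{-1})|\ge e^{-ka/100}$. Let $x_0$ be uniform on a cell in $\mathcal D$ at distance at least $e^{-ka/3}$ from $x_{-1}$. This is a piece with $W=e^{ka/2}$, which we call *initial*. Since $G$ varies by $O(e^{-ka})$ on a cell, $(H_2)$ shows that the excluded points $x_{-1}$ have measure $O(e^{-ck})$. So the initial pieces cover $\mathcal D^2$ up to area $O(e^{-ck})$.

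Repeated use of Lemma 3.2 turns Lebesgue measure on an initial piece into a Markov chain of pieces. We write $\mathbf E$ for its one-step expectation, with lost and escaping intervals contributing zero.

**Lemma 3.3.** *Consider pieces whose cell meets $\mathcal D$, and put $\epsilon=W^{-\alpha/2}+|d|^{\gamma/2}$. Fix an exponent $\nu\le\gamma/4$ allowed in Lemma 2.2. If $H$ and $W$ exceed suitable constants, then (2.3) and the inequalities of Lemma 2.2 hold with $\mathbf E$ in place of $E_s$, with new constants. Moreover $\mathbf E1\ge1-C\epsilon^2$, and in the arcsine case*

$$\mathbf E[H^+-H]=-\lambda(x)+O(\epsilon).\tag{3.3}$$

*Proof.* Escape requires $|\hat d|\ge c$, which has probability $O(|d|^\gamma)$ by (2.2). So the lost and escaping intervals together have probability $O(\epsilon^2)$. By Cauchy–Schwarz and (2.2), deleting them changes $E_s\Delta$ by $O(\epsilon)$. It changes $E_sV^+$ by $O(\epsilon V)$ for $V=\Gamma_{\pm\nu}$ or $\Psi_{\pm\nu}$.

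Next, $2\pi\rho=1+O(W^{-1/2})$. Replacing $\hat s$ by the new base state changes $H^+$ by at most $W^{-1/4}$. It multiplies $V^+$ by a factor that tends to $1$ as $W\to\infty$. These errors are absorbed by the factors $1\pm c$ in Lemma 2.2, and (3.3) follows from Lemma 2.1. Finally, $|x^+-x|\le C|\hat d|$ on continuing intervals, which gives (2.3). □

The main result is the following.

**Theorem 3.4.** *Assume $(H_1)$ and $(H_3)$. Let $\mathcal B_k$ be the set of pairs $(x_{-1},x_0)\in\mathcal D^2$ whose secant iterates for $F_k$ stay in $\mathcal D$ and converge to a zero. There are $c,C>0$ such that, for all large $k$:*

(a) *if $\mu$ is not the arcsine law, then $\operatorname{area}\mathcal B_k\ge c$;*

(b) *if $\mu$ is the arcsine law, then*

$$\frac ck\le\operatorname{area}\mathcal B_k\le\frac Ck.$$

*In case* (b), *every pair outside a set of area $C/k$ produces an iterate outside $\mathcal D$.*

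*Proof.* **Step 1: the upper bound in (b).** Say that the chain *exits* if it escapes or enters a cell disjoint from $\mathcal D$. Stop it when it exits, is lost, or reaches $H\ge L:=ka/2$. Before it stops, $W=e^L$.

Take $\nu=\alpha/4$. On states in $K$, $\Psi_\nu$ is bounded and $H$ is bounded below. So we can choose $C_0$ with

$$V_0:=C_0+H-\Psi_\nu\ge\max(H,0).$$

Set $V_0=L$ when the chain is lost, and $V_0=0$ when it exits.

Suppose first that $H_0\le H<L$, with $H_0$ a large constant. Both $\epsilon$ and $L\cdot P(\text{lost})$ are $O(|d|^{\alpha/2})$. Since $\lambda\ge0$, Lemma 3.3 shows that the expected increment of $V_0$ is at most

$$C|d|^{\alpha/2}-c|d|^\nu\le-\tfrac c2e^{-\nu L}.$$

Suppose next that $H<H_0$. Apply Lemma 2.3 with the target $\{|x|>b\}$. For large $k$, every state of the piece is within $r$ of its base state.

At each step, $\varphi(\theta)$ is within $r/2$ of the listed error with probability bounded below. The lost probability and the lengths of the continuing intervals tend to zero. So, with probability bounded below, the chain either exits or uses a continuing interval on which the error is within $r$ of the listed one. Along such a path $|d|\ge r$, so $H<L$. Hence the chain exits within $N$ steps with probability at least some $c_*>0$. Over these $N$ steps the expectation of $V_0$ increases by at most $CN$, by (2.2) and Lemma 3.2.

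Let $V=V_0+(CN+1)/c_*$ unless the chain has exited, and let $V=0$ after exit. Observe the chain after one step when $H\ge H_0$, and after $N$ steps when $H<H_0$. Then $V$ is a nonnegative supermartingale. For fixed $k$ its expected decrease is bounded below until stopping, so the chain stops almost surely.

If it stops without exiting, then $V\ge L$. This has probability at most

$$\frac{C+\big|\log|x_0-x_{-1}|\big|}{L}.$$

Integration over the initial pieces gives the upper bound and the last assertion.

**Step 2: a submartingale for the lower bounds.** Choose a nondegenerate closed interval $J\subset\operatorname{int}Z$ such that $-G(J)$ contains neither $\varphi(0)$ nor a critical value of $\varphi$. In case (a) we also require $\lambda<0$ on $J$, as Lemma 2.1 allows. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, zero outside $J$, and equal to $1$ on the middle half $J'$ of $J$.

Fix $0<\nu\le\alpha a/(8b)$, small enough for Lemma 2.2(a) in case (a). With a constant $A\ge1$ to be chosen, define

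$$\begin{aligned}
&\text{(a)}\quad\Phi=\omega(x)^{-\nu}\Gamma_{-\nu},&\quad V&=\chi(x)(1+\Phi)-A\Gamma_\nu;\\
&\text{(b)}\quad\Phi=\omega(x)^{-\nu}\Psi_{-\nu},&\quad V&=\chi(x)(H+k\Phi)+\Psi_\nu.
\end{aligned}$$

In both cases $\Phi$ is comparable to $w^{-\nu}$. Set $V=0$ on loss or escape. Run the chain as long as

$$x\in J,\qquad H\ge H_0,\qquad w\ge W_1,\tag{3.4}$$

where $H_0$ and $W_1\ge W_0^2$ are large constants. We claim that under (3.4)

$$\mathbf EV^+\ge V+c|d|^\nu.\tag{3.5}$$

In the proof of this claim, $o(\cdot)$ is uniform as $H_0,k\to\infty$. Since $w\ge1$, we have $H\le Ck$ and $|d|^\nu\ge k^{-1}e^{-\alpha ka/8}$. Also $W^{-\alpha/2}\le w^{-\alpha/2}+e^{-\alpha ka/4}$. Therefore

$$\epsilon\le w^{-\alpha/2}+o(|d|^\nu),\qquad H\epsilon\le Ckw^{-\alpha/2}+o(|d|^\nu).$$

Lemma 3.3 now gives

$$\mathbf E\chi^+\ge\chi-C\chi w^{-\alpha/2}-o(|d|^\nu).\tag{3.6}$$

In case (b), where $\lambda=0$ on $J$, it also gives

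$$\mathbf E[\chi^+H^+]\ge\chi H-Ck\chi w^{-\alpha/2}-o(|d|^\nu).\tag{3.7}$$

In both cases we have

$$k\,\mathbf E[\chi^+\Phi^+]\ge(1+c)k\chi\Phi-o(|d|^\nu).\tag{3.8}$$

To see this, suppose first that $|d|\le e^{-ka/3}$. Then $\omega(x^+)/\omega(x)\to1$, so $\mathbf E\Phi^+\ge(1+c)\Phi$. The variation of $\chi$ costs at most $Ck|d|^{\gamma/2}\le CH|d|^{\gamma/2}=o(|d|^\nu)$. If instead $|d|>e^{-ka/3}$, then $k\Phi\le Cke^{-2\nu ka/3}=o(|d|^\nu)$, and (3.8) holds because its left side is nonnegative.

Since $\nu<\alpha/2$, for large $W_1$ the gain in (3.8) absorbs the term containing $w^{-\alpha/2}$ in (3.7). After division by $k$ it absorbs the one in (3.6). The last term of $V$ gains at least $c|d|^\nu$ by Lemma 3.3, and this absorbs the remaining errors. So (3.5) holds, with $H_0$ and $W_1$ independent of $A\ge1$. Now fix $A$ so that $A\Gamma_\nu\ge2$ whenever $H<H_0$.

**Step 3: reaching the scale of one wavelength.** For fixed $k$, the stopped process $V$ is bounded and the gain in (3.5) is bounded below. So the chain stops almost surely, and the mean final value of $V$ is at least its initial value. Call the outcome a *success* if the final piece has $x\in J$ and $w<W_1$.

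If the chain stops with $H<H_0$, then $k\Phi\to0$ as $k\to\infty$. Hence the final values satisfy:

- in case (a), $V\le C$ on success and $V\le0$ otherwise;
- in case (b), $V\le Ck$ on success and $V\le C_2$ otherwise, for a constant $C_2$.

Use the initial pieces with $x\in J'$ and $\tau/2\le|d|\le\tau$, where $\tau$ is a small constant. They fill an area bounded below. On them $V\ge1/2$ in case (a), and $V\ge C_2+1$ in case (b). So success has probability at least $c$ in case (a), and at least $c/k$ in case (b).

**Step 4: convergence to a zero.** A successful piece has $W_0\le W=w<W_1$. Introduce the variable $u=\omega(x(0))(x-x(0))$; the (**SM**) is invariant under this affine change. As a function of $u$, $F_k$ differs from $G(x(0))+\varphi(u)$ by $o(1)$ in $C^2$ on bounded intervals, uniformly as $k\to\infty$.

By the choice of $J$, this function has a zero $u^\star$ in the cell. Both the distance from $u^\star$ to the ends of the cell and the modulus of the derivative at $u^\star$ are bounded below. The usual estimate

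$$|u_{n+1}-u^\star|\le C|u_n-u^\star|\,|u_{n-1}-u^\star|$$

then provides a constant $r_0>0$ with the following property. Any two distinct points within $r_0$ of $u^\star$ generate iterates that stay there and converge to $u^\star$.

On the piece, $|q|\ge W_1^{-1/50}/2$, and the next step has $u$-length at most $2W_1|f|/|f-q|$. Also $|f|\le C|u-u^\star|$. So if $|u-u^\star|$ is below a sufficiently small constant, the current and the next iterate both lie within $r_0$ of $u^\star$. This event has conditional probability bounded below. All the iterates involved lie in $\mathcal D$, which proves both lower bounds. □

**Remark 3.5.** Let $\ell$ be the Lipschitz constant of [2], normalized by the initial divided difference $\mathcal A$. The hypotheses of [2, Theorem 2.6] imply $\ell\,|x_0-x_{-1}|\le1$, and so does the classical condition [2, (1.3)].

Now $\ell\ge\sup|F_k''|/(2|\mathcal A|)$ and $|\mathcal A|\le C/|x_0-x_{-1}|$. If the segment between the starting points contains a cell, then $\sup|F_k''|\ge c\,\omega(a)^2$ on that segment. So these conditions force $|x_0-x_{-1}|\le C/\omega(a)$, even when $\ell$ is computed on the segment alone. They certify an area $O(e^{-ka})$, whereas the true area has order $1/k$ or $1$.

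## 4. Examples

**Example 4.1.** In (1.2), let $c_0,c_2>0$ and $c_1<-c_2$. After division by $c_2$, Theorem 3.4(b) applies on any interval $\mathcal D$ allowed by $(H_3)$. For instance, for

$$F(x)=x-3+\sin e^{c_3x},\qquad\mathcal D=[1,5],$$

the successful pairs have area of exact order $1/c_3$.

**Example 4.2.** In Example 4.1, replace the sine by

$$\varphi(\theta)=\frac{\sin\theta+\varepsilon\sin^3\theta}{1+\varepsilon},\qquad\varepsilon>0.$$

The range is still $[-1,1]$, but the mean of $\varphi^2$ is less than $1/2$. So $\mu$ is not the arcsine law. For every fixed $\varepsilon$, however small, the area of the successful pairs stays bounded below as $c_3\to\infty$.

**Example 4.3.** Let $G$ satisfy $(H_1)$, and let its values carry independent errors uniform on $[-\varepsilon,\varepsilon]$. Apply Theorem 2.4 to $G/\varepsilon$. Here $U$ is even and increases with $|y|$, and

$$U(y)=\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]-1\quad(|y|\le1),\qquad I=\log2-\tfrac32.$$

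The positive root of $U(y)=I$ is $0.6005\ldots$. So from every pair of distinct starting points the (**SM**) converges almost surely, and

$$|G(x_\infty)|<0.601\,\varepsilon,\qquad\lim_{n\to\infty}|x_{n+1}-x_n|^{1/n}\ge\frac{\sqrt e}2=0.824\ldots.$$

No argument using only the size of the errors can give a bound below $\varepsilon$, since the constant error $\varepsilon$ leads to $G(x_\infty)=-\varepsilon$.

## 5. Conclusions

For scalar equations satisfying $(H_1)$, the logarithmic potential of a perturbation determines how the (**SM**) responds to it. Among the error laws in $(H_2)$, the arcsine law is the only one for which the iterates fail to converge almost surely. Among the oscillations in $(H_3)$, those with arcsine-distributed values are the only ones for which the proportion of successful starting pairs tends to zero, and it does so at the exact order $1/k$.

Theorem 3.4 makes no claim about iterates that leave $\mathcal D$ and later return. We have also not decided whether the inequality in (2.5) is almost surely strict, or whether $k\cdot\operatorname{area}\mathcal B_k$ has a limit in the arcsine case.

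## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[2] I. K. Argyros, Y. J. Cho and S. K. Khattri, *New convergence conditions for the Secant method*, J. Nonlinear Convex Anal. **16** (2015), 891–906.

[3] I. K. Argyros and S. Hilout, *Weaker convergence conditions for the secant method*, Appl. Math. **59** (2014), 265–284.

[4] E. Bedford and P. Frigge, *The secant method for root finding, viewed as a dynamical system*, Dolomites Res. Notes Approx. **11** (2018), 122–129.

[5] A. Blumenthal, J. De Simoi and K. Zhang, *Diffusion limit for a slow-fast standard map*, Comm. Math. Phys. **374** (2020), 187–210.

[6] D. Dolgopyat, *Limit theorems for partially hyperbolic systems*, Trans. Amer. Math. Soc. **356** (2004), 1637–1689.

[7] L. Gardini, A. Garijo and X. Jarque, *Topological properties of the immediate basins of attraction for the secant method*, arXiv:2006.01528.

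[8] A. Garijo and X. Jarque, *Global dynamics of the real secant method*, Nonlinearity **32** (2019), 4557–4578.

[9] T. L. Lai and H. Robbins, *Iterated least squares in multiperiod control*, Adv. in Appl. Math. **3** (1982), 50–73.

[10] F. A. Potra, *Sharp error bounds for a class of Newton-like methods*, Libertas Math. **5** (1985), 71–84.

[11] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[12] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.

[13] H. Woźniakowski, *Numerical stability for solving nonlinear equations*, Numer. Math. **27** (1977), 373–390.
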